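# LAPEL: Near-Optimal Low-Rank Bandits with Adversarial Contexts

Claude

*Autonomous unpublished manuscript*

## Abstract

A contextual bandit with $S$ contexts and $A$ actions costs $\sqrt{SAT}$ regret when its contexts are unrelated. If actions matter only through an unknown $d$-dimensional representation, one hopes to replace $SA$ by $S+A$. Existing guarantees for this model need contexts to arrive at random or in lockstep, and Lee et al. (2023) left adversarial contexts open. Can a latent action space still be exploited when the order of contexts is arbitrary? We show that it can. Our algorithm, LAPEL (Latent-Action Pipelined Elimination), has regret $\sqrt{(S+A)T}\,\log^{O(d)}((S+A)T)$ on every fixed context sequence and every bounded reward matrix of rank $d$. It needs no incoherence, conditioning or task diversity. This is minimax optimal up to logarithms for every fixed rank, and another tuning loses only a further factor $(S+A)^{o(1)}$ whenever $d=(S+A)^{o(1)}$. When the contexts fall into $r$ unknown classes, we obtain the minimax rate $\widetilde\Theta(\sqrt{r(S+A)T})$ in polynomial time, even against an adaptive adversary.

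## 1 Introduction

A recommender serves many users from one large catalogue. It cannot try every item on every user, but it may not need to, since items often act through a few hidden attributes. The recommender also has no say in who shows up. Users may arrive in bursts, one population may replace another, and a user who leaves may never return.

The hidden attributes are modelled by a reward matrix of low rank. The theory of this model relies on a benign arrival process, under which the learner can pause, collect a representative sample from all contexts, and estimate the matrix. Lee et al. (2023) point out that their regret analysis depends on i.i.d. contexts and ask for an extension to adversarial ones. The obstacle is visible when contexts come one after another. Each is then seen too briefly to try all actions, and once the learner discovers that an action matters, it cannot go back and test that action on earlier contexts.

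Our approach resembles the action reparametrization that TRAIL (Yang et al., 2021) uses for imitation learning. There, suboptimal data is used to learn a latent action space. In a linear model a mixture of actions acts only through its mean latent action, so a single latent action can stand in for a mixture. We go in the opposite direction and let a signed mixture of a few *anchor* actions stand in for a single untested one. Suppose the mean reward is $M(s,a)=\langle w(s),\phi(a)\rangle$ and $\hat Y$ is any table of predictions. If we append the prediction to the latent action, the prediction error becomes linear:

$$
\big(\phi(a),\hat Y(s,a)\big)=\sum_l\lambda_l\big(\phi(a_l),\hat Y(s,a_l)\big)
\ \Longrightarrow\
|M-\hat Y|(s,a)\le\|\lambda\|_1\max_l|M-\hat Y|(s,a_l). \tag{1}
$$

We show that the latent vectors of very few anchors determine a small set of entries that contains most of the harmful failures of (1). This set has a short description, so it can be learned online from sparse random trials.

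Our contributions are (i) a near-optimal regret bound for low-rank bandits on arbitrary fixed context sequences, and (ii) an efficient algorithm for the context-lumpable model of Lee et al. that is optimal up to logarithms, in all parameters, against adaptive contexts. The first result is statistical: its algorithm takes exponential time, and its dependence on the rank is not polynomial.

## 2 Related Work

Bandits with hidden classes of contexts were studied by Maillard and Mannor (2014), Gentile et al. (2014) and Pal et al. (2023). For $r$ classes and i.i.d. contexts, Lee et al. (2023) prove regret $\widetilde O(\sqrt{r^3(S+A)T})$. Lu and Zhang (2026) address the optimal regret in the lumpable model, with an analysis that uses equality of rows. We claim no novelty for the lumpable rate under random arrivals. Our result for this model is that an adaptive adversary cannot make the rate worse.

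For general rank $d$ and i.i.d. contexts, Lee et al. obtain $\widetilde O((S+A)^{1/(3d+2)}T^{(3d+1)/(3d+2)})$. Jedra et al. (2024) obtain $\widetilde O(d^{5/4}(S+A)^{3/4}\sqrt T)$ for incoherent, well-conditioned matrices and nearly uniform contexts. Jain and Pal (2022) serve all users in every round, and reach $\sqrt T$ for rank one and $T^{2/3}$ for higher rank. Tasks that arrive one after another are treated by Azizi et al. (2022), assuming few optimal arms, and by Duong et al. (2024), assuming known action features. Our bound covers random, lockstep and sequential arrivals at once, and assumes only bounded means and low rank.

Several tools are borrowed. Confining a sparse set by a short description is the idea of the container method (Balogh et al., 2015; Saxton and Thomason, 2015). Lemma 4 combines a volume argument with the sampling identity of Gärtner and Welzl (2001). Lemma 5 is Hedge (Freund and Schapire, 1997) with sampled labels (Cesa-Bianchi et al., 2005). Our lumpable algorithm adapts the rule of trying either a random item or another user's recommendation (Awerbuch et al., 2005; see also Awerbuch and Kleinberg, 2005). We add multiple accuracy scales and let unfinished trials be recommended too.

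## 3 Preliminaries

**Contextual bandit with latent actions.** There are $S$ contexts, $A$ actions and an unknown matrix $M\in[0,1]^{S\times A}$. In round $t\le T$ the learner sees $s_t$, picks $a_t$ and receives a reward. The reward is an independent draw from a fixed $1$-subgaussian distribution with mean $M(s_t,a_t)$.

If $M$ has rank at most $d\le\min\{S,A\}$, then $M(s,a)=\langle w(s),\phi(a)\rangle$ with $w(s),\phi(a)\in[-1,1]^d$. To see this, take a basis of columns of maximal volume and apply Cramer's rule (Awerbuch and Kleinberg, 2004). Neither factor is known. We call $M$ *$r$-lumpable* if it has at most $r$ distinct rows.

**Learning goal.** The *gap* of $a$ in $s$ is $\max_{a'}M(s,a')-M(s,a)$. The regret $\mathrm{Reg}(T)$ is the expected sum of the gaps of the played actions. The learner knows $S,A,T$ and $d$ (or $r$). We write
$$N=S+A,\qquad L=\lceil20\ln(NT)\rceil,$$
and assume $T\ge N$, since otherwise $\mathrm{Reg}(T)\le\sqrt{NT}$. The letters $C,c$ denote universal positive constants.

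**Adversarial contexts.** An *oblivious* adversary knows $M$ and the algorithm, and fixes $s_1,\dots,s_T$ in advance. By conditioning, this includes every random sequence that is independent of the learner's coins and the reward noise. An *adaptive* adversary may also base $s_t$ on everything that happened before round $t$, including the learner's past coins.

## 4 Near-Optimal Regret with Reparametrized Actions

We first state the bound for general low-rank matrices (Theorem 1) and compare it with a lower bound (Theorem 2). We then give a sharper result for lumpable matrices (Theorem 3), and finally describe the algorithms. All proofs are in the appendix.

### 4.1 Regret Bound for Arbitrary Context Sequences

LAPEL cleans its predictions in $q$ rounds. Each round applies (1) with mixtures of weight at most $(1+\xi)^2$.

**Theorem 1.** *Let $q\ge1$ be an integer and let $\xi>0$. For every $M$ of rank at most $d$ and every oblivious adversary, LAPEL satisfies*

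$$
\mathrm{Reg}(T)\le C(dqL^2)^6\cdot
\underbrace{(1+2/\xi)^{6(d+1)}}_{\text{representation}}\cdot
\underbrace{(1+\xi)^{2q}}_{\text{decoding}}\cdot
\underbrace{N^{12/q}}_{\text{filtering}}\cdot\sqrt{NT}.
$$

The first labelled factor pays for the number of anchors. The second pays for the growth of errors through the mixtures. The third pays for removing almost all errors in only $q$ rounds. Two tunings are useful:

- With $q=\lceil\log_2N\rceil$ and $\xi=1/q$, the regret is at most $L^{O(d)}\sqrt{NT}$.
- With $\xi=2(d+1)$ and $q=\lceil\sqrt{\ln N/\ln(2d+3)}\rceil$, it is at most $L^{12}e^{O(\sqrt{\ln N\,\ln 2d})}\sqrt{NT}$.

**Minimax rate.** The following lower bound is a standard construction, included for comparison.

**Theorem 2.** *Let $2\le r\le\min\{S,A\}$ and $T\ge rN$. Every learner has regret at least $c\sqrt{rNT}$ on some $r$-lumpable matrix and some fixed context sequence.*

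An $r$-lumpable matrix has rank at most $r$. Hence, for every fixed $d\ge2$ and $T\ge dN$, the minimax regret against oblivious contexts is $\widetilde\Theta(\sqrt{(S+A)T})$.

### 4.2 Lumpable Contexts with an Adaptive Adversary

An adaptive adversary can withdraw a context as soon as the learner begins testing the best action there. For lumpable matrices this costs at most logarithmic factors.

**Theorem 3.** *There is a polynomial-time algorithm that, for every $r$-lumpable $M$ and every adaptive adversary, satisfies*
$$\mathrm{Reg}(T)\le CL^3\sqrt{rNT}.$$

Together with Theorem 2, this settles the adversarial-context question of Lee et al. (2023) for the lumpable model, up to logarithms.

### 4.3 LAPEL: Latent-Action Pipelined Elimination

We use the parameters

$$
\begin{gathered}
n=6N,\quad \kappa=1+\xi,\quad k=2(d+1)L(1+2/\xi)^{d+1},\quad \gamma=\frac{n^{-2/q}}{56q},\quad u=\frac{kL}{\gamma},\\
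H=4qL,\quad \Gamma=(2q+2)\kappa^{2q},\quad W_0=\lceil117u^7L\Gamma^2\rceil,\quad W=LHW_0 .
\end{gathered}
$$

**Rows, sessions and phases.** Let $J\ge1$ be the largest integer with $V:=\sum_{j=1}^JW4^j\le T/N$. If there is none, play arbitrarily. Cut the visits of each context into consecutive runs of $V$ visits, and call each run a *row*. Maximality gives $V>T/(5N)$, so there are at most $S+T/V\le n$ rows. Every row follows the same timetable, measured in its own visits.

A row runs *sessions* $\varepsilon=2^{-1},\dots,2^{-J}$, each lasting $W/\varepsilon^2$ visits. A session starts with all actions as candidates and runs *phases* $\Delta=2^{-1},2^{-2},\dots,\varepsilon$. In each phase the completion procedure below estimates the row's candidates. The row keeps those within $2\Delta$ of its largest estimate. One final candidate becomes the *default* action of the next session, and the first default is arbitrary.

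Within a phase, set
$$\eta=\varepsilon/\Delta,\qquad\sigma=\Delta/\Gamma.$$
To *query* an entry $e=(i,a)$, row $i$ plays $a$ for $\lceil8L/\sigma^2\rceil$ visits and records the average $Y_e$. Repeated queries in a phase reuse this value.

A phase has $H$ *stages* of $W_0/\varepsilon^2$ visits, so each stage has room for $13u^7/\eta^2$ queries. Queries are chosen when the row starts a stage and processed when it finishes. All spare visits play the default. If a batch of queries ever does not fit, LAPEL plays arbitrarily from then on.

All rows share one instance of the completion procedure for each pair $(\varepsilon,\Delta)$. They pass through its stages at their own pace, and no row waits for another.

**Completion.** Initially all candidate entries are *open*. The procedure runs *levels* $D=2^{\lceil\log_2A\rceil},2^{\lceil\log_2A\rceil-1},\dots$. A row that enters level $D$ with more than $D/\eta$ open entries is *dropped*: its entries get arbitrary estimates and it takes no further part in this instance.

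If $D\le u^7/\eta$, each remaining row queries all its open entries and uses the answers as estimates, and the procedure ends. Otherwise the level has three steps.

1. *Predict (one stage).* Let $Z$ be the set of vectors in $[-1,1]^d$ whose coordinates are multiples of $\sigma/(4d)$. Query each open entry with probability $u^7/D$. Run Hedge with a uniform prior over $(w,\phi)\in Z^{n}\times Z^A$. The loss on $e=(i,a)$ is $1$ if $e$ was sampled and $|\langle w_i,\phi_a\rangle-Y_e|>\sigma$, and $0$ otherwise. Let $\hat Y_e$ be the prediction of the drawn expert. All open entries are now *trusted*.

2. *Filter ($2q$ stages).* For $t=0,\dots,q-1$, run $\mathrm{Filter}(\tau_t,\tau_{t+1},x_t)$, which withdraws trust from some entries. Here
$$\tau_t=(2t+1)\kappa^{2t}\sigma,\qquad x_t=\max\{\eta n,\ (26\gamma)^tnD/u^6\}.$$

3. *Close.* Entries that are still trusted get the estimate $\hat Y_e$. The others stay open for level $D/2$.

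Hedge treats entries one at a time, in the order in which their rows finish the stage. For each entry it draws an expert with probability proportional to the prior times $\exp(-\text{loss on earlier entries})$. There are at most $L$ levels, so $H$ stages suffice.

**The filter.** Let $U$ be the set of trusted entries, and let $X=\{e\in U:|Y_e-\hat Y_e|>\tau\}$ be the *errors*. A query reveals whether an entry is an error. $\mathrm{Filter}(\tau,\tau',x)$ uses the rate $p=u^4n/(Dx)$.

*First stage.* Independently, each entry of $U$ receives a *cut mark* with probability $u^5/D$, a *watch mark* with probability $p$, and a *probe mark* with probability $u/D$. Entries with a cut or watch mark are queried.

Order the entries by the time their row finishes this stage, and write $\prec$ for this order. Split the entries of each column, in this order, into consecutive *blocks* of $D$. Split the entries of each row into *strips* of $D$. In both cases the last group may be smaller.

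An entry $e$ is *cut* if some error $e'\preceq e$ in its block has a cut mark. Let $U'$ be the set of uncut entries. An entry $e\in U'$ is *watched* if some error $e'\preceq e$ in its block has a watch mark.

*Second stage.* A row with more than $u^4/\eta$ watched entries is dropped. Every other row queries its watched entries, together with a fresh sample that contains each of its entries in $U'$ independently with probability $p$.

A strip is *alarmed* if it contains a watched error. Let $U''$ consist of the entries of $U'$ outside alarmed strips and dropped rows. On $U''$, run Hedge over the anchor experts defined next, with loss

$$
\frac{u^4}{D^2}\,\mathbf 1\{z\text{ flags }e\}+\mathbf 1\{e\text{ is in the fresh sample},\ |Y_e-\hat Y_e|>\tau',\ z\text{ does not flag }e\}. \tag{2}
$$

An entry stays trusted exactly when it lies in $U''$ and the drawn expert does not flag it.

**Anchor experts.** An expert $z$ is a set of triples $(h,B,v)$. Here $h\in\{0,\dots,L-1\}$, $v\in Z$, and $B$ names a block by its column and its serial number in $\{1,\dots,n\}$. If there are $K$ possible triples, the prior includes each independently with probability $1/K$.

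Let $\mathbb B\subset\mathbb R^{d+1}$ be the centered ball of radius $\sigma/\sqrt{d+1}$. Write $\mathrm{aco}(E)$ for the convex hull of $E\cup-E$, and $E^\circ$ for the polar of $E$. For a strip $R$ and an entry $e\in R\cap U'$, define

$$
\begin{aligned}
K^h_R&=\mathrm{aco}\Big(\mathbb B\cup\{(v,\hat Y_{e'}):e'\in R\cap U',\ (h,\mathrm{block}(e'),v)\in z\}\Big),\\
C^h_e&=\{(w,b\hat Y_e):(w,b)\in(K^h_R)^\circ\}.
\end{aligned}
$$

The expert *flags* $e$ if, for some $h$,

$$
C^h_e\not\subset\kappa\cdot\mathrm{aco}\Big(\mathbb B\cup\bigcup_{e'} C^h_{e'}\Big), \tag{3}
$$

where $e'\prec e$ ranges over the probe-marked entries of $U'$ in the block of $e$. Everything in (3) is known once the row of $e$ has finished the first stage.

The set $K_R^h$ holds the signed mixtures of anchors available in $R$. Rule (3) flags an entry when these mixtures fail to express something that was expressible at all earlier probes of its block. By (1), an expressible action has a small error unless an anchor is itself an error in that strip. Alarms remove the strips where this is likely, and cuts keep any one block from raising too many alarms.

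**The urn algorithm for Theorem 3.** Let $m=L\lfloor\sqrt{T/(rN)}/L\rfloor$, and let $J\ge0$ now be the largest integer with $2^J\le m/(8L^2)$. If there is none, play arbitrarily.

Each context $s$ keeps an interval $[\mathrm{lo}_s(a),\mathrm{hi}_s(a)]$ for every action, initially $[0,1]$. After its $i$-th play of $a$, it intersects this interval with its empirical mean $\pm\sqrt{2L/i}$. Let $\ell_s=\max_a\mathrm{lo}_s(a)$, and call a maximizer the *favourite* of $s$.

For each scale $j=0,\dots,J$, context $s$ also holds a *trial action*, initially arbitrary. Urn $j$ has $A+2S$ tickets: one showing each action, one showing each context's current favourite, and one showing each context's current scale-$j$ trial action.

The visits of $s$ are divided into scale-$j$ *periods* of $2^jm$ visits. At the start of each period, $s$ draws a uniform ticket from urn $j$, with replacement, and adopts the action shown as its scale-$j$ trial action $a$. On a visit whose number is $j$ modulo $L$, it plays $a$ if $\mathrm{hi}_s(a)>\ell_s+2^{-j}$. In all other cases it plays its favourite.

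## 5 Conclusion

We have shown that the savings from a latent action space do not depend on random arrivals. For every fixed rank, an arbitrary context sequence admits regret $\widetilde O(\sqrt{(S+A)T})$. For lumpable matrices the optimal rate holds against an adaptive adversary and is attained efficiently. For general low-rank matrices we have not obtained a bound polynomial in $d$, a guarantee against adaptive contexts, or an efficient algorithm. These remain open.

# Appendix

## A Proofs for Supporting Lemmas

Fix one instance $(\varepsilon,\Delta)$ of the completion procedure. Throughout this section we use three conventions, which Appendix B.1 justifies.

- The candidate sets, the table $Y$, and the order in which rows finish each stage are fixed.
- There are $w_i,\phi_a\in Z$ with $|Y_{(i,a)}-\langle w_i,\phi_a\rangle|\le\sigma$ for all $i,a$.
- Every batch of queries is answered, whatever its size.

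Since $\Gamma^2/\varepsilon^2\le W/\varepsilon^2\le T$, we have $T^{-1/2}\le\sigma\le1$. Hence $|Z|\le e^{dL}$ and $K\le e^{2dL}$. Also $|\hat Y_e|\le d$, so the sets $K_R^h$ and $C_e^h$ lie in $\frac{2d(d+1)}{\sigma^2}\mathbb B\subset e^L\mathbb B$.

At a non-final level we have $u^7/\eta<D\le n$ and $\eta n\le x_t\le nD/u^6$. Thus all sampling rates are at most $u^7/(\eta D)<1$, and the loss (2) lies in $[0,1]$.

We begin with the geometric fact that lets a few anchors express most actions.

**Lemma 4.** *Let $E_1,E_2,\dots$ be a finite sequence of compact subsets of $e^L\mathbb B$. Mark each index independently with probability $\rho$. Call $j$ novel if*
$$E_j\not\subset\kappa\cdot\mathrm{aco}\Big(\mathbb B\cup\bigcup_{i<j,\ i\text{ marked}}E_i\Big).$$
*Then the expected number of novel indices is at most $k/\rho$.*

*Proof.* Let $F\subset\mathbb R^{d+1}$ be a symmetric convex body, let $y\notin\kappa F$, and put $\theta=\xi/(2+\xi)$. The set $(1-\theta)y+\theta F$ lies in the convex hull of $F\cup\{y\}$. It is disjoint from $F$, because its points have $F$-norm greater than $(1-\theta)\kappa-\theta=1$.

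Each index that is both marked and novel therefore multiplies the volume of the hull by at least $1+\theta^{d+1}$. The volume grows by at most $e^{(d+1)L}$ in total, so there are at most $2(d+1)L\theta^{-(d+1)}=k$ such indices. Whether $j$ is novel is independent of its own mark. Hence $\rho\,\mathbb E[\#\text{novel}]\le k$. ∎

**Lemma 5.** *Let $f_1,f_2,\dots$ be a finite sequence of independent random loss functions from a finite set of experts to $[0,1]$, with means $\bar f_j$. If Hedge with prior $\mu$ draws $z_j$ at step $j$, then for every fixed expert $z$,*
$$\mathbb E\sum_j\bar f_j(z_j)\le2\sum_j\bar f_j(z)+2\ln\frac1{\mu(z)}.$$

*Proof.* Let $g_j$ be the average of $f_j$ under Hedge's distribution at step $j$. Since $e^{-y}\le1-y/2$ on $[0,1]$, step $j$ multiplies the total weight by at most $e^{-g_j/2}$. The total weight starts at $1$ and ends at no less than $\mu(z)e^{-\sum_jf_j(z)}$. Thus $\sum_jg_j\le2\sum_jf_j(z)+2\ln(1/\mu(z))$. Take expectations, using that Hedge's distribution at step $j$ is independent of $f_j$. ∎

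The next two lemmas concern one call of the filter whose input satisfies

$$
\mathbb E|U|\le nD,\qquad\mathbb E|X|\le x,\qquad\eta n\le x\le nD/u^6,\qquad\tau'\ge\kappa^2(\tau+2\sigma). \tag{4}
$$

No stage uses data from a later-numbered stage of any row. The input of the call is therefore independent of the call's coins, even though stages overlap in time. We condition on the input, derive bounds that are linear in $|U|$ and $|X|$, and then average. There are at most $n+|U|/D$ strips and at most $n+|U|/D$ blocks, so each count is at most $2n$ in expectation.

We first show that some expert with a short description flags few entries and misses few large errors.

**Lemma 6.** *Assume (4). There is a random expert $z^*$, independent of the fresh sample and of Hedge's draws given the input and the marks, such that:*

*(a) $z^*$ flags at most $2\gamma nD$ entries in expectation;*

*(b) in expectation, at most $7\gamma x$ entries $e\in U''$ with $|Y_e-\hat Y_e|>\tau'$ are not flagged by $z^*$;*

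*(c) $\mathbb E\ln(1/\mu(z^*))\le4\gamma px$.*

*Proof.* Condition also on the cut marks, which fixes $U'$ and $X'=X\cap U'$. A block $B$, and each of its entries in $U'$, has *class* $h$ if $2^h\le|X'\cap B|<2^{h+1}$.

Put $\alpha=p/u^2=u^2n/(Dx)$. For each block $B$ of class $h$, in column $a$, include $(h,B,\phi_a)$ in $z^*$ with probability $\min\{1,\alpha2^h\}$. Make these choices independently of each other and of the watch and probe marks. We call the selected blocks anchors.

*(a)* Fix $z^*$. Apply Lemma 4 to the sets $C_e^h$ of each block and each $h$, with the probe marks. The expected number of flags is at most $2n\cdot L\cdot kD/u=2\gamma nD$.

*(c)* We have $\ln(1/\mu(z^*))\le2dL|z^*|+2$ and $\mathbb E|z^*|\le\alpha x$. Since $\alpha x=u^2n/D\ge1$, the expectation is at most $4dL\alpha x\le4\gamma px$.

*(b)* We use three definitions.

- A class-$h$ entry $e=(i,a)$ in strip $R$ is *unspanned* if $(\phi_a,\hat Y_e)\notin\kappa K_R^h$.
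- A block is *spoiled* if it contains an unspanned entry with a probe mark.
- A strip is *$h$-polluted* if it contains an entry of $X'$ that belongs to an anchor of class $h$.

*Step 1: a missed error lies in a spoiled block or a polluted strip.* Let $e=(i,a)\in X'$ have class $h$ and lie in strip $R$. Suppose its block is not spoiled, $R$ is not $h$-polluted, and $z^*$ does not flag $e$. For any uncut entry $e'$ of the same block, lying in strip $R'$, duality gives

$$
\max_{y\in C^h_{e'}}|\langle y,(\phi_a,1)\rangle|
=\max_{(w,b)\in(K^h_{R'})^\circ}|\langle w,\phi_a\rangle+b\hat Y_{e'}|
=\|(\phi_a,\hat Y_{e'})\|_{K^h_{R'}} .
$$

This is at most $\kappa$ when $e'$ has a probe mark. The same linear functional is at most $\sigma\le1$ on $\mathbb B$. Since $e$ is not flagged, the inclusion in (3) holds, and so $(\phi_a,\hat Y_e)\in\kappa^2K_R^h$.

Now consider the functional $(v,y)\mapsto\langle w_i,v\rangle-y$. Its absolute value is at most $\sigma$ on $\mathbb B$. It is at most $\tau+\sigma$ on the other generators of $K_R^h$, because none of them comes from an error. Hence
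$$|Y_e-\hat Y_e|\le\kappa^2(\tau+\sigma)+\sigma\le\tau'.$$
Every entry counted in (b) belongs to $X'$. It therefore lies in a spoiled block, or in an unalarmed strip that is polluted for its class.

*Step 2: spoiled blocks.* The class-$h$ entries of a strip belong to distinct blocks, which are selected independently. Apply Lemma 4 to the singletons $\{(\phi_a,\hat Y_e)\}$ of these entries. An unspanned entry is novel, so the strip has at most $k/(\alpha2^h)$ unspanned class-$h$ entries in expectation. If $\alpha2^h\ge1$ it has none.

Each unspanned entry has a probe mark with probability $u/D$, and a spoiled block of class $h$ holds fewer than $2^{h+1}$ entries of $X'$. The expected number of entries of $X'$ in spoiled blocks is therefore at most

$$
\sum_h2n\cdot\frac{k}{\alpha2^h}\cdot\frac uD\cdot2^{h+1}\le\frac{4Lkx}{u}=4\gamma x .
$$

*Step 3: polluted strips without an alarm.* For $e\in X$, let $c(e)$ be the number of errors $e'\preceq e$ in its block. If $e$ is uncut, so are all of these. Call a class-$h$ entry of $X'$ *early* if $c(e)<\gamma2^h$. In each block, at most a fraction $\gamma$ of the entries of $X'$ are early.

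Let $y_{R,h}$ count the class-$h$ entries of $X'$ in strip $R$. The pairs $(R,h)$ in which more than half of these entries are early account for at most $2\gamma|X|$ entries.

Consider any other pair. Its non-early entries lie in distinct blocks. If $R$ is not alarmed, then a fixed set of at least $\gamma2^hy_{R,h}/2$ errors has no watch mark. The watch marks are independent of $z^*$, so

$$
\Pr[R\text{ is }h\text{-polluted and not alarmed}]
\le\alpha2^hy_{R,h}\,e^{-p\gamma2^hy_{R,h}/2}
\le\frac{\alpha}{p\gamma}=\frac1{u^2\gamma}\le\gamma .
$$

The second inequality uses $te^{-t}\le1/2$. Summing with weights $y_{R,h}$, this step accounts for at most $3\gamma x$ entries in expectation. Adding Step 2 proves (b). ∎

Hedge competes with this expert, so the filter removes most errors and few entries.

**Lemma 7.** *Assume (4). In expectation, the filter leaves at most $26\gamma x$ trusted entries with $|Y_e-\hat Y_e|>\tau'$. It withdraws trust from at most $28\gamma nD$ entries of undropped rows, has at most $u^4n$ watched entries, and drops at most $\eta n$ rows.*

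*Proof.* Condition on the input, all marks and $z^*$. Then $U''$ and its order are fixed, and the losses (2) are independent. Let $F$ be the number of entries flagged by the drawn experts. Let $E$ be the number of entries left trusted with $|Y_e-\hat Y_e|>\tau'$. Apply Lemma 5, average using Lemma 6, and divide by $px=nD\cdot u^4/D^2$. This gives

$$
\frac{\mathbb EF}{nD}+\frac{\mathbb EE}{x}\le2(2\gamma+7\gamma+4\gamma)=26\gamma .
$$

An error with a cut mark cuts at most $D$ entries. So at most $u^5x\le nD/u\le\gamma nD$ entries are cut in expectation.

An error $e$ is uncut and watched with probability at most $e^{-c(e)u^5/D}\,p\,c(e)\le pD/u^5$. In that case it alarms one strip of at most $D$ entries. Alarms thus remove at most $pxD^2/u^5=nD/u\le\gamma nD$ entries in expectation. Flags, cuts and alarms together give $28\gamma nD$.

Finally, the expected number of watched entries is at most $Dpx=u^4n$. Each dropped row has more than $u^4/\eta$ of them, which gives the last claim. ∎

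The last lemma chains the filters and the levels.

**Lemma 8.** *The completion procedure makes at most $2Hu^7n/\eta$ queries in expectation, all on candidate entries. The expected number of rows with some estimate farther than $\tau_q$ from $Y$ is at most $H\eta n$. With probability at least $1-e^{-L}$, no row makes more than $13u^7/\eta^2$ queries in any stage.*

*Proof.* We show by induction that at most $nD$ entries are open at level $D$ in expectation. This holds at the first level, where $D\ge A$. It implies that at most $\eta n$ rows are dropped on entering the level, in expectation.

Consider a non-final level. In the prediction step the expert $(w,\phi)$ has zero loss. By Lemma 5, the expected number of entries with $|Y_e-\hat Y_e|>\sigma=\tau_0$ is at most $4ndL\cdot D/u^7\le x_0$.

We have $\tau_{t+1}\ge\kappa^2(\tau_t+2\sigma)$ and $26\gamma x_t\le x_{t+1}$. By Lemma 7, condition (4) then holds in all $q$ calls. At most $28q\gamma nD\le nD/2$ entries stay open in expectation, which completes the induction.

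Next, $(26\gamma)^qnD\le1\le\eta n$, so $x_q=\eta n$. The level therefore closes at most $\eta n$ entries with error above $\tau_q$ and drops at most $(q+1)\eta n$ rows, in expectation. Summing over levels gives at most $(L(q+2)+1)\eta n\le H\eta n$ bad rows.

Each stage makes at most $2u^7n/\eta$ queries in expectation. This follows from the bounds on the sampling rates, the open entries and the watched entries.

An undropped row has at most $D/\eta$ open entries. At the final level it makes at most $u^7/\eta^2$ queries. In any other stage, its number of sampled entries is conditionally binomial with mean at most $2u^7/\eta^2$. By Chernoff's bound, this number exceeds $12u^7/\eta^2$ with probability at most $2^{-12u^7}$. The row also queries at most $u^4/\eta$ watched entries. A union bound over the at most $nH$ batches finishes the proof. ∎

## B Proofs for Main Theorems

### B.1 Proof of Theorem 1

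If $J$ does not exist, then $T<4WN$ and $\mathrm{Reg}(T)\le2\sqrt{WNT}$. Otherwise, append visits after round $T$ until every row is complete. This changes nothing in the first $T$ rounds and can only increase the regret. The extended sequence has length at most $nV\le6T$.

**Reduction to Appendix A.** For each phase of each session, and each entry, draw in advance the rewards that a query would use. Write $M_e$ for the mean reward of entry $e$. With probability at least $1-2nAL^2e^{-L}$, every average satisfies $|Y_e-M_e|\le\sigma/2$. The complement contributes $O(1)$ to the regret, so we condition on tables with this property.

Rounding the factors of $M$ toward zero onto $Z$ changes each inner product by at most $\sigma/2$. This provides the vectors $w_i,\phi_a$ assumed in Appendix A.

The timetable is deterministic and the adversary is oblivious, so the order in which rows finish each stage is fixed. The candidate sets of a phase depend only on the tables and on the coins of earlier phases, and we may condition on them.

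Consider the version of LAPEL in which all batches are answered. By Lemma 8 it coincides with LAPEL except with probability $L^2e^{-L}$, which again contributes $O(1)$ to the regret. We analyze this version.

**One session.** Say that row $i$ *fails* in phase $\Delta$ if one of its estimates is farther than $\Delta$ from $M$. Since $\tau_q+\sigma/2\le\Gamma\sigma=\Delta$, Lemma 8 bounds the expected number of such rows by $Hn\varepsilon/\Delta$.

Let $b_i=8\Delta$ for the first phase $\Delta$ of the session in which row $i$ fails, and let $b_i=0$ if it never fails. Then
$$\mathbb E\sum_ib_i\le8LH\varepsilon n.$$

Until it fails, a row keeps an optimal action, and it enters phase $\Delta$ with candidates of gap at most $8\Delta$. Candidate sets only shrink. Thus every action that row $i$ queries in phase $\Delta$ has gap at most $8\Delta+b_i$, and its final choice has gap at most $4\varepsilon+b_i$.

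Apply this to the previous session, whose parameter is $2\varepsilon$. The gaps of the current defaults sum to at most $24LH\varepsilon n$ in expectation. The same bound holds trivially in the first session.

The terms $8\Delta$ contribute at most
$$
\sum_\Delta8\Delta\cdot\frac{2Hu^7n\Delta}{\varepsilon}\cdot\frac{9L\Gamma^2}{\Delta^2}\le\frac{2Wn}{\varepsilon}
$$
to the regret of the session. The terms $b_i$ and the defaults contribute at most $(W/\varepsilon^2)\cdot32LH\varepsilon n$. The session therefore costs at most $34LHWn/\varepsilon$.

**All sessions.** Summing over $\varepsilon$ and using $W4^J\le T/N$,
$$
\mathrm{Reg}(T)\le68LHWn2^J+O(1)\le CLH\sqrt{WNT}.
$$
Since $qL^2\le u$, we have $LH\sqrt W=(LH)^{3/2}\sqrt{W_0}\le Cu^6\kappa^{2q}$. Substituting
$$u=112(d+1)qL^2(1+2/\xi)^{d+1}(6N)^{2/q}$$
gives the theorem. ∎

### B.2 Proof of Theorem 2

We use the following result of Auer et al. (2002, Theorem 5.1 and its proof). For $K\ge2$ arms and horizon $t\ge K$, there is $\delta\in(0,1/2)$ with this property: if one uniformly random arm is Bernoulli$(1/2+\delta)$ and the others are Bernoulli$(1/2)$, then every learner has expected regret at least $c\sqrt{Kt}$.

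First, give $r$ contexts independent instances with $K=A$, and show each $\lfloor T/r\rfloor$ times. Let all other rows copy the first. The instances are independent, so the bounds add up to $cr\sqrt{A\lfloor T/r\rfloor}$.

Second, give all $S$ contexts independent instances on the first $K=r$ actions, and let the other actions pay zero. Show each context $\lfloor T/S\rfloor$ times. The bounds add up to $cS\sqrt{r\lfloor T/S\rfloor}$.

Both constructions are $r$-lumpable, and any remaining rounds can be filled arbitrarily. The larger of the two bounds is of order $\sqrt{rNT}$. ∎

### B.3 Proof of Theorem 3

If $J$ does not exist, then $\sqrt{T/(rN)}<9L^2$ and $\mathrm{Reg}(T)\le T\le9L^2\sqrt{rNT}$. Otherwise $J<L$, and $m$ is within a factor $2$ of $\sqrt{T/(rN)}$.

Let $\mathcal E$ be the event that all intervals always contain their means. Its complement has probability at most $2SATe^{-L}$. Write $M^*(s)=\max_aM(s,a)$, and split the gap in round $t$ as

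$$
\big(M^*(s_t)-\ell_{s_t}\big)+\big(\ell_{s_t}-M(s_t,a_t)\big), \tag{5}
$$

where $\ell_{s_t}$ is taken at the start of the round.

**Cost of trials.** After $i$ plays, an interval has width at most $\min\{1,\sqrt{8L/i}\}$. A scale-$j$ trial therefore stops after at most $8L4^j$ plays. Its period reserves $2^jm/L\ge8L4^j$ visits for it. Hence, on $\mathcal E$, at all times after the end of a period with trial action $a$,

$$
\ell_s\ge\mathrm{hi}_s(a)-2^{-j}\ge M(s,a)-2^{-j}. \tag{6}
$$

On $\mathcal E$, the second term of (5) is nonpositive when the favourite is played. During a trial it is at most the width of the trial action's interval, and these widths sum to at most $17L2^j$ per period. There are at most $S+T/(2^jm)$ scale-$j$ periods. The second terms thus total at most $5Sm+17L^2T/m$.

**Spread of a good action.** Fix a scale $j$ and a class of identical contexts, with optimal action $a^*$. We grow a rooted tree in which each node owns one ticket of urn $j$.

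The root owns the permanent ticket of $a^*$. A context of the class that is outside the tree joins it when it draws an owned ticket, and becomes a child of the owner. It owns its trial ticket until that period ends, and its favourite ticket afterwards. In particular, a context that the adversary withdraws in the middle of a trial continues to own a ticket.

On $\mathcal E$, a node of depth $g$ owns a ticket showing an action of gap at most $g2^{-j}$. Once its joining period has ended, it also satisfies $M^*(s)-\ell_s\le g2^{-j}$. Both claims follow by induction on depth from (6), since the favourite has mean at least $\ell_s$.

When the tree has $i$ nodes, a draw by an outside context hits an owned ticket with probability at least $i/(2N)$, whatever the past. The expected number of periods begun by outside contexts of the class, including joining periods, is therefore at most
$$\sum_{i=1}^S\frac{2N}i\le2NL.$$

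Given a hit, the parent is uniform among the $i$ nodes. Let $\Phi$ be the sum of $2^{\text{depth}}$ over the nodes. A hit multiplies $\Phi$ by $(i+2)/i$ in conditional expectation, so $\Phi/(i(i+1))$ is a martingale. At the end, $\mathbb E\Phi\le(S+2)^2$. The height of the tree thus exceeds $L$ with probability at most $(S+2)^22^{-L}$.

**Summing up.** Suppose $\mathcal E$ holds and all of the at most $rL$ trees have height at most $L$. The complement of this event contributes $O(1)$ to the regret.

Let $n_j$ count the rounds with $M^*(s_t)-\ell_{s_t}>L2^{-j}$. Each such round lies in a scale-$j$ period begun by a context outside its tree. The expectation of $n_j$, restricted to this event, is therefore at most $r\cdot2NL\cdot2^jm$.

The first terms of (5) total at most $L2^{-J}T+\sum_{j=1}^JL2^{1-j}n_j$. In expectation this is at most $16L^3T/m+4L^3rNm$. Adding the cost of trials and substituting $m$ gives $\mathrm{Reg}(T)\le CL^3\sqrt{rNT}$. Each round takes $O(A+L)$ arithmetic and sampling operations. ∎
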